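# A Checkable Central Limit Theorem for the Jackknife Value of Subsample-Averaged Treatment Rules with Bounded Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang et al. (2020) estimate the value of a learned treatment rule by the jackknife and compare rules with a Z-test. They prove consistency and support normality by simulation. We study normality for i.i.d. patients with bounded outcomes and known propensities bounded away from zero, without assuming that the fitted rule converges.

The main result concerns an arbitrary learner averaged over random subsamples that omit a fixed fraction of patients. We add a leave-two-out term to the variance estimator and define a statistic $\theta$, the variance across subsamples of the rate at which two refitted rules agree. Consider the event that $\theta$ is below a vanishing threshold, the estimated variance is above a fixed positive one, and the normal interval misses the value. Its probability is asymptotically at most the nominal level, uniformly over learners and distributions. No stability or margin condition is needed.

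If $E\theta\to0$ and the variance is nondegenerate, the interval is asymptotically exact. This conclusion extends to the unaveraged jackknife of a symmetric learner under a continuity condition in the sample size. In a null example satisfying the original assumptions, the original Z-statistic converges to $N(0,1+1/\pi)$, and the leave-two-out term removes the excess.

## 1 Introduction

A precision medicine study usually asks two things of one trial. It learns an individualized treatment rule (ITR), and it reports how well that rule will serve future patients. Trials are small, so investigators prefer to use every patient for both tasks. Jiang et al. (2020) do this with the jackknife, or leave-one-out cross validation, and test the learned rule against a zero-order model (ZOM) that gives everyone the same treatment. They leave the asymptotic normality of their test statistic unproved.

The difficulty is greatest where the test matters most. Suppose that diet alone and diet with exercise work equally well in a subgroup of osteoarthritis patients. The recommendations in that subgroup are then driven by noise at every sample size. One patient's outcome can change the recommendation for a second patient, and the second can do the same to the first. This reciprocal influence correlates the jackknife scores. It can change the variance of the estimator, and it can destroy normality.

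This report shows that the data can establish when the normal approximation is safe. Throughout, patients are i.i.d., outcomes are bounded, and propensities are known and bounded away from zero.

- Theorem 3.1 treats any learner after averaging over subsamples. Its first part assumes nothing about the learner. The usual hypotheses are replaced by two conditions on observed statistics.
- Theorem 3.2 removes the averaging for symmetric learners, under two further assumptions.
- Section 4 gives sufficient conditions for $E\theta\to0$ and shows that the original Z-test can have the wrong level.

## 2 Existing Work

Let $Z_i=(\mathbf X_i,A_i,Y_i)$, $i=1,\dots,n$, be i.i.d., with covariates in any measurable space and $K$ possible treatments. Fix a score $\gamma$ with $|\gamma|\le B$, and define the value of a rule $d$ by
$$V(d)=E\,\gamma(Z,d(\mathbf X)).$$
The choice $\gamma(Z,a)=Y1\{A=a\}/P(A|\mathbf X)$ gives the value function of Qian and Murphy (2011). Subtracting $\gamma(Z,a_0)$ gives the gain over the ZOM that assigns $a_0$.

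A learner is any measurable map from training sets to rules. A randomized learner is covered by fixing its seed. We write $\hat d_m$ for the rule fitted to the first $m$ patients, and call the learner symmetric if it ignores their order.

Jiang et al. (2020) prove consistency under a moment condition and the stability condition
$$E\big[P_{\mathbf X}(\hat d_n(\mathbf X)\ne\hat d_{n-1}(\mathbf X))\big]\to0.\tag{1}$$
Conditions of this type, and the use of leave-two-out fits to analyze the covariance of the scores, go back to Rogers and Wagner (1978) and Devroye and Wagner (1979).

Existing routes to normality are of three kinds. The first assumes that the learner is stable or convergent. Bayle et al. (2020) cover leave-one-out under a loss stability of order $o(1/n)$, which for a treatment rule typically means that (1) holds at that rate. Austern and Zhou (2020) and O'Connell and Speiser (2026) work with bounds on first and second differences. The second route handles ties between treatments by a different estimator, using sequential validation (Luedtke and van der Laan, 2016) or subsample aggregation (Shi et al., 2020). These methods target the optimal value and need rate conditions on the learner to reach it.

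The third route is closest to ours. Fava (2026) proves a central limit theorem for cross-fitting without convergence, under a locality condition. The limiting variance depends on the correlation between folds, which is estimated by resampling. A normal limit with a corrected variance is therefore already known in that setting, and we make no claim about how locality compares with our Assumption 3.1. Our main addition is a guarantee with no hypothesis on the learner, together with finite-sample bounds and a passage to the jackknife.

The proof borrows several tools:

- The integration by parts is a Stein coupling (Chen and Röllin, 2010).
- The variance formula is a discrete counterpart of the second-order Stein formula (Bellec and Zhang, 2021). Operator norms enter normal approximation in a related way in Chatterjee (2009).
- Soloff et al. (2024) show that subsample averaging bounds the effect of deleting one observation.
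- Step 4 uses the level-one inequality (Talagrand, 1996).
- Our agreement rate is analogous to the replica overlap of spin glass theory, which also supplies the perturbation argument in Proposition 4.2.

## 3 Inference for the Value Function with the Jackknife Method

### 3.1 The Estimator and Its Variance

We use the jackknife estimator in its unnormalized form,
$$\hat V^{jk}(\hat d_n)=\frac1n\sum_{i=1}^n\gamma\big(Z_i,\hat d_n^{(-i)}(\mathbf X_i)\big),$$
where $\hat d_n^{(-i)}$ is fitted without patient $i$. Jiang et al. (2020) also divide by the mean inverse propensity weight. Proposition 4.3 treats their statistic in that form.

Fix $\epsilon\in(0,1/2]$. A *split* is a vector $b\in\{0,1\}^n$ with independent coordinates and $P(b_i=0)=\epsilon$. Let $\hat d_b$ be the rule fitted to the patients with $b_i=1$, and put
$$\ell_i(b)=\gamma(Z_i,\hat d_b(\mathbf X_i)),\qquad v(b)=V(\hat d_b).$$
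Brackets $\langle\cdot\rangle$ denote averages over splits with the data held fixed. Subscripts mark patients forced out of training, so $\langle\cdot\rangle_{ij}$ conditions on $b_i=b_j=0$.

The *averaged rule* draws a split for each new patient and recommends $\hat d_b(\mathbf x)$. Its value, its leave-one-out scores and its jackknife estimate are
$$V_\epsilon=\langle v\rangle,\qquad U_i=\langle\ell_i\rangle_i,\qquad \hat V_\epsilon=\frac1n\sum_iU_i .$$
Thus $\hat V_\epsilon$ is also a form of repeated cross validation with holdout fraction $\epsilon$.

The influence of patient $j$ on the score of patient $i$ is $\Delta_{ij}=U_i-\langle\ell_i\rangle_{ij}$, with $\Delta_{ii}=0$. Center its columns by setting $\tilde\Delta_{ij}=\Delta_{ij}-n^{-1}\sum_k\Delta_{kj}$. Define
$$\hat\sigma_\epsilon^2=\frac1n\sum_i(U_i-\hat V_\epsilon)^2+\frac1n\sum_{i,j}\tilde\Delta_{ij}\tilde\Delta_{ji},\qquad T=\frac{\sqrt n\,(\hat V_\epsilon-V_\epsilon)}{\hat\sigma_\epsilon},\tag{2}$$
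with $T=0$ if $\hat\sigma_\epsilon^2\le0$. The first sum is the usual variance estimator. The second measures reciprocal influence.

Finally, obtain $b'$ from $b$ by redrawing each coordinate independently with probability $1/2$. Let
$$Q=\frac1n\sum_i(1-b_i)(1-b_i')\,1\{\hat d_b(\mathbf X_i)=\hat d_{b'}(\mathbf X_i)\},\qquad \theta=\langle Q^2\rangle-\langle Q\rangle^2.\tag{3}$$
The quantity $Q$ counts agreements between two refits on patients that neither has seen. A small $\theta$ allows the refits to disagree often. It requires only that they disagree about equally often from one pair of splits to the next.

The statistics $\hat V_\epsilon$, $\hat\sigma_\epsilon^2$ and $\theta$ are computable from the trial. With $R$ random splits, the quantities $U_i$, $\Delta_{ij}$ and $\theta$ have Monte Carlo mean squared error $O(1/R)$. For fixed $\epsilon$, the asymptotic conclusions below are therefore unchanged if $R/n\to\infty$.

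### 3.2 Normality for an Arbitrary Learner

Let $N$ be standard normal and let $\sigma_{n,\epsilon}^2=nE(\hat V_\epsilon-V_\epsilon)^2$. Fix $\sigma_0>0$. In this subsection, $C$ denotes constants depending only on $\epsilon,B,K$ and $\sigma_0$.

**Theorem 3.1.** *For every distribution of the i.i.d. patients, every learner, every score with $|\gamma|\le B$ and every $n\ge8$, the following hold.*

*(a) If $1/n\le\delta\le1/8$ and $I$ is an interval or the complement of one, then*
$$P\big(T\in I,\ \theta\le\delta,\ \hat\sigma_\epsilon^2\ge\sigma_0^2\big)\le P(N\in I)\,P\big(\theta\le\sqrt{2\delta}\big)+C\big(\log(1/\delta)\big)^{-1/4}.$$

*(b) Put $\kappa=(E\theta)^{1/4}+n^{-1/2}$. Then $\sigma_{n,\epsilon}\le C$ and $E|\hat\sigma_\epsilon^2-\sigma_{n,\epsilon}^2|\le C\kappa$. If also $\sigma_{n,\epsilon}\ge\sigma_0$, then*
$$\sup_z|P(T\le z)-P(N\le z)|\le C\sqrt\kappa .$$

The theorem yields a procedure. Choose any $\delta_n\to0$. If $\theta\le\delta_n$ and $\hat\sigma_\epsilon^2\ge\sigma_0^2$, report
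$$\hat V_\epsilon\pm z_{1-\alpha/2}\,\hat\sigma_\epsilon/\sqrt n .$$
Otherwise report $\hat V_\epsilon\pm(\log n)/\sqrt n$. By part (a) and Chebyshev's inequality, the asymptotic coverage of $V_\epsilon$ is at least $1-\alpha$, uniformly over distributions and learners. The check uses the same data as the interval, and part (a) accounts for this.

**Proof.** Write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Let $Z_{-i}$ be the data without patient $i$.

*Step 1: Differences.* For a function $F$ on $\{0,1\}^n$, let $\partial_jF(b)=F(b^{j\to1})-F(b^{j\to0})$. Then
$$\langle F\rangle-\langle F\rangle_j=(1-\epsilon)\langle\partial_jF\rangle .$$
Under any product measure whose coordinates take each value with probability at least $\epsilon/4$, Bessel's inequality gives
$$\sum_j(E\,\partial_jF)^2+\sum_{j,k}(E\,\partial_j\partial_kF)^2\le C\operatorname{Var}F.\tag{4}$$

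Put $f_i(b)=\ell_i(b^{i\to0})-v(b^{i\to0})$. For each $b$ we have $E[f_i(b)\mid Z_{-i}]=0$. If $j\ne i$ and $b_j=0$, then $f_i(b)$ does not involve $Z_j$. Define
$$h_i=\langle f_i\rangle,\quad J_{ij}=(1-\epsilon)\langle\partial_jf_i\rangle,\quad M_{ijk}=(1-\epsilon)^2\langle\partial_j\partial_kf_i\rangle,\quad \nu_j=(1-\epsilon)\langle\partial_jv\rangle .$$
Entries of $J$ and $M$ with a repeated index vanish. By boundedness and (4),
$$|h_i|\le C,\qquad \sum_jJ_{ij}^2\le C,\qquad \|J\|_F+\|M\|_F\le C\sqrt n.\tag{5}$$
We regard $M$ as the linear map $u\mapsto(\sum_kM_{ijk}u_k)_{i,j}$ from $\mathbb R^n$ to $\mathbb R^{n\times n}$, with the Frobenius norm on the image.

The unobservable counterparts of the error and its estimated variance are
$$D=\frac1{\sqrt n}\sum_ih_i,\qquad s=\frac1n\Big(\sum_ih_i^2+\sum_{i,j}J_{ij}J_{ji}\Big).$$

*Step 2: The statistic $\theta$ controls operator norms.* The pair $(b,b')$ can be generated from a third split $c$. Given $c$, each of $b$ and $b'$ independently keeps each coordinate of $c$ with probability $\varrho=2^{-1/2}$ and redraws it otherwise. Inequality (4) applies to the conditional law of $b$. Write $E_c$ and $\operatorname{sd}_c$ for the mean and standard deviation given $c$ and the data.

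Let $e(b)\in\mathbb R^{nK}$ have entries $(1-b_i)1\{\hat d_b(\mathbf X_i)=a\}$. Let $\mu$ and $\Sigma$ be its conditional mean and covariance. Since $nQ=e(b)^\top e(b')$, the conditional variance of $nQ$ is $\|\Sigma\|_F^2+2\mu^\top\Sigma\mu$. Averaging over $c$ gives
$$\langle\|\Sigma\|\rangle\le\langle\|\Sigma\|_F^2\rangle^{1/2}\le n\sqrt\theta.\tag{6}$$

Put $q_i=P(b_i=0\mid c)$, $F_i=(1-b_i)f_i(b)/q_i$ and $\bar F=n^{-1/2}\sum_iF_i$. Define
$$\xi=(1+\langle\bar F^2\rangle)^{1/2},\qquad \omega=\theta^{1/4}+\xi/\sqrt n .$$
Given $b$, $c$ and the training patients, the $F_i$ are independent, centered and bounded. Hence $E\xi^2\le C$. We also have $\xi\le C\sqrt n$, $n^{-1/2}\le\omega\le C$, and $|D|=|\langle\bar F\rangle|\le\xi$.

Let $H_{ij}=E_c\,\partial_jf_i$, so that $J=(1-\epsilon)\langle H\rangle$. For $j\ne i$ we have $H_{ij}=E_c\,\partial_jF_i$, while $H_{ii}=0$ and $|\partial_iF_i|\le C$. Thus (4) gives, for every unit vector $u$,
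$$|H^\top u|\le C\operatorname{sd}_c\Big(\sum_iu_iF_i\Big)+C.\tag{7}$$
Now
$$\sum_iu_iF_i=\sum_i\frac{u_i}{q_i}(1-b_i)\ell_i(b)\;-\;v(b)\sum_iu_i\;-\;v(b)\sum_iu_i\Big(\frac{1-b_i}{q_i}-1\Big).$$
The first term is a linear function of $e(b)$ whose coefficient vector has norm at most $C$. Its standard deviation is therefore at most $C\|\Sigma\|^{1/2}$. The last term has second moment at most $C$.

Taking $u=n^{-1/2}\mathbf 1$ bounds $\sqrt n\operatorname{sd}_c(v)$. Returning to general $u$, and using (7) with $|\sum_iu_i|\le\sqrt n$, we obtain
$$\|H\|+\sqrt n\operatorname{sd}_c(v)\le C\big(\|\Sigma\|^{1/2}+\operatorname{sd}_c(\bar F)+1\big).$$
By (6), $\langle\|H\|^2\rangle\le Cn\omega^2$ and $\langle\operatorname{sd}_c(v)\rangle\le C\omega$. The first bound controls $\|J\|$. The second controls $|\nu|$ through (4).

To control $M$, view $H$ as a function of $c$. Changing $c_j$ from 0 to 1 raises $P(b_j=1\mid c)$ by $\varrho$. Therefore
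$$\sum_kM_{ijk}u_k=(1-\epsilon)^2\varrho^{-1}\langle\partial_j(Hu)_i\rangle,$$
where $\partial_j$ now acts on $c$. Apply (4) in $c$ and sum over $i$ to get $\|Mu\|_F^2\le C\langle|Hu|^2\rangle$. Together with (7) at $u=n^{-1/2}\mathbf 1$, these bounds give
$$\|J\|+\|M\|\le C\sqrt n\,\omega,\qquad|\nu|\le C\omega,\qquad|J^\top\mathbf 1|\le C\sqrt n\,\xi.\tag{8}$$

*Step 3: The effect of one patient on $D$ and $s$.* The following quantities do not involve $Z_k$:
$$D^{(k)}=\frac1{\sqrt n}\sum_{i\ne k}(h_i-J_{ik}),$$
$$s^{(k)}=\frac1n\sum_{i\ne k}(h_i-J_{ik})^2+\frac1n\sum_{i,j\ne k}(J_{ij}-M_{ijk})(J_{ji}-M_{jik}).$$
Write $\nabla_kD=D-D^{(k)}$, and similarly for other quantities. Then $\sqrt n\,\nabla D=h+J^\top\mathbf 1$, and
$$n\nabla_ks=h_k^2+2(J^\top h)_k-\sum_iJ_{ik}^2+2\sum_iJ_{ik}J_{ki}+2\sum_{i,j}J_{ji}M_{ijk}-\sum_{i,j}M_{ijk}M_{jik}.$$
As vectors indexed by $k$, the six terms have norms at most
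$$C\sqrt n,\quad 2\|J\||h|,\quad\|J\|\|J\|_F,\quad C\|J\|_F,\quad2\|M\|\|J\|_F,\quad\|M\|\|M\|_F .$$
By (5) and (8),
$$|\nabla D|\le C\xi,\qquad|\nabla s|\le C\omega.\tag{9}$$

Next put $r_i=\sum_{j\ne i}(h_j-J_{ji})J_{ij}$. The factor $h_j-J_{ji}=\langle f_j\rangle_i$ does not involve $Z_i$, so $E[r_i\mid Z_{-i}]=0$. Also $r_i=(Jh)_i-\sum_jJ_{ij}J_{ji}$. Hence
$$\frac1{\sqrt n}\sum_jh_j\nabla_jD=s+\frac1n\sum_ir_i,\qquad|r_i|\le C\sqrt n,\qquad|r|\le Cn\omega.\tag{10}$$

*Step 4: The effect of one patient on $\log\theta$.* Let $\tilde Q$ be computed from an independent second pair of splits. Put
$$\Lambda=\tfrac12(Q-\tilde Q)^2+1/n\in[1/n,1],\qquad t=\langle\Lambda\rangle=\theta+1/n .$$
Let $I_j$ indicate that patient $j$ is held out of all four splits. The $I_j$ are i.i.d. Bernoulli variables with mean $q\ge\epsilon^4$. Set $t_j=\langle\Lambda I_j\rangle/q$, so that $t_j\le t/q$.

For a unit vector $u$, let $S=\sum_ju_j(I_j-q)$. Jensen's inequality under the weights $\Lambda/t$, followed by Hoeffding's lemma, gives for every $\lambda>0$
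$$\exp\big(\lambda\langle\Lambda S\rangle/t\big)\le\langle\Lambda e^{\lambda S}\rangle/t\le e^{\lambda^2/8}/t .$$
Since $\langle\Lambda S\rangle=q\sum_ju_j(t_j-t)$, optimizing over $\lambda$ and $u$ yields
$$\sum_j(t_j-t)^2\le Ct^2\log(1/t).$$

Define $t^{(j)}$ like $t_j$, but with the $j$th summands of $Q$ and $\tilde Q$ deleted. It does not involve $Z_j$. The deletion changes $\Lambda$ by at most $C\sqrt\Lambda/n$, so $|t^{(j)}-t_j|\le C\sqrt t/n\le Ct/\sqrt n$. Consequently, for some constant $C_1\ge1$,
$$t^{(j)}\le C_1t,\qquad|\nabla t|\le Ct\sqrt{\log(e/t)}.\tag{11}$$

Let $L=\log(1/(2\delta))$, so that $1<L\le\log n$. Let $\psi(t)$ equal 1 for $t\le2\delta$, equal 0 for $t\ge\sqrt{2\delta}$, and be linear in $\log t$ in between. Write $\nabla_j\psi=\psi(t)-\psi(t^{(j)})$.

If $t\le2\delta/C_1$, all these differences vanish. Otherwise (11) gives $|\nabla t|\le Ct\sqrt L$. At most $CL$ indices then have $t^{(j)}<t/2$, and every other index satisfies $|\nabla_j\psi|\le4|\nabla_jt|/(Lt)$. In either case,
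$$\frac1{\sqrt n}\sum_j|\nabla_j\psi|\le\frac{CL}{\sqrt n}+\frac C{\sqrt L}\le\frac C{\sqrt L}.\tag{12}$$

*Step 5: Stein's method.* Take $\psi$ either as above or identically 1, and put
$$\eta=E[\psi(t)\xi\omega]+\frac1{\sqrt n}\sum_jE|\nabla_j\psi| .$$
Let $\zeta(s)$ equal 0 for $s\le\sigma_0^2/4$, equal 1 for $s\ge\sigma_0^2/2$, and be linear in between. Put $\Psi=\psi(t)\zeta(s)$, and let $W=D/\sqrt s$ on $\{\Psi>0\}$.

For each 1-Lipschitz function $g$ there is a function $\phi$ satisfying
$$\phi'(w)-w\phi(w)=g(w)-Eg(N),$$
with $\phi$, $\phi'$ and $\phi''$ bounded by 2 (Chen et al., 2011, Lemma 2.4). Define
$$\Phi_1(D,s)=\zeta(s)s^{-1/2}\phi(D/\sqrt s),\qquad\Phi_2(D,s)=\zeta(s)s^{-1}\phi'(D/\sqrt s),$$
both taken to be zero where $\zeta=0$. Note that $\Phi_2=\partial\Phi_1/\partial D$. Both functions are bounded by $C$, are $C$-Lipschitz in $D$, and are $C(1+|D|)$-Lipschitz in $s$. Since $|D^{(j)}|\le C\xi$, we have for $l=1,2$
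$$\nabla_j(\psi\Phi_l)=\psi(t)\big[\Phi_l(D,s)-\Phi_l(D^{(j)},s)\big]+O\big(\psi(t)\xi|\nabla_js|+|\nabla_j\psi|\big).\tag{13}$$

Because $h_j$ is centered given $Z_{-j}$,
$$E[D\psi\Phi_1]=\frac1{\sqrt n}\sum_jE[h_j\nabla_j(\psi\Phi_1)].$$
For $l=1$, the bracket in (13) equals $\Phi_2\nabla_jD+O((\nabla_jD)^2)$. Using (9), (10) and $\xi^2/\sqrt n\le\xi\omega$, we find
$$E[\Psi W\phi(W)]=E[\Psi\phi'(W)]+\frac1n\sum_iE[r_i\psi\Phi_2]+O(\eta).$$
Because $r_i$ is also centered given $Z_{-i}$, the middle term equals $n^{-1}\sum_iE[r_i\nabla_i(\psi\Phi_2)]$. By (10), (13) and (9), its absolute value is at most
$$CE\big[\psi(t)\,\omega\,(|\nabla D|+\xi|\nabla s|)\big]+\frac C{\sqrt n}\sum_iE|\nabla_i\psi|\le C\eta .$$
Therefore
$$\big|E[\Psi\{g(W)-Eg(N)\}]\big|\le C\eta.\tag{14}$$

*Step 6: Passing to $T$.* We have $U_i=h_i+V_\epsilon-\nu_i$. For $i\ne j$ we also have
$$\Delta_{ij}=J_{ij}+\nu_j-(1-\epsilon)^2\langle\partial_i\partial_jv\rangle .$$
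Thus $\|\Delta-J-\mathbf 1\nu^\top\|_F\le C$ by (4). Centering the columns removes $\mathbf 1\nu^\top$ and changes $J$ by $|J^\top\mathbf 1|/\sqrt n$ in Frobenius norm. By (8), both $\|\tilde\Delta-J\|_F$ and $|U-\hat V_\epsilon\mathbf 1-h|$ are at most $C\xi$. Hence
$$|\sqrt n(\hat V_\epsilon-V_\epsilon)-D|\le C\omega,\qquad|\hat\sigma_\epsilon^2-s|\le C\xi/\sqrt n.\tag{15}$$

It follows that $\min(1,|T-W|)\le C\xi\omega$ on $\{\Psi>0\}$. So (14) holds with $T$ in place of $W$ whenever $g$ also takes values in $[0,1]$. Approximating the indicator of $I$ from above and below over a width $\sqrt\eta$ gives
$$\big|E[\Psi\{1(T\in I)-P(N\in I)\}]\big|\le C\sqrt\eta.\tag{16}$$

For (a), use the cutoff of Step 4. Then
$$\eta\le C(\delta^{1/8}+n^{-1/2}+L^{-1/2})\le CL^{-1/2},\qquad E\Psi\le P(\theta\le\sqrt{2\delta}).$$
On $\{\theta\le\delta,\ \hat\sigma_\epsilon^2\ge\sigma_0^2\}$ we have $\Psi=1$ unless $|\hat\sigma_\epsilon^2-s|>\sigma_0^2/2$. By (15), this exception has probability at most $C/n$. Part (a) now follows from (16).

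For (b), take $\psi\equiv1$. Then $E\omega^2\le C\kappa^2$ and $\eta\le C\kappa$. By (10),
$$ED^2=\frac1{\sqrt n}\sum_jE[h_j\nabla_jD]=Es .$$
The Efron–Stein inequality and (9) give $\operatorname{Var}s\le E|\nabla s|^2\le C\kappa^2$. With (15) and $|D|\le\xi$, this proves $\sigma_{n,\epsilon}\le C$ and
$$E|s-\sigma_{n,\epsilon}^2|+E|\hat\sigma_\epsilon^2-\sigma_{n,\epsilon}^2|\le C\kappa .$$
If $\sigma_{n,\epsilon}\ge\sigma_0$, then $P(\Psi\ne1)\le C\kappa$, and (16) completes the proof. ∎

The same proof covers cross validation of any prediction method with a loss in $[0,1]$. Replace the agreement indicator in (3) by the product of the two losses, and take $e(b)$ to have entries $(1-b_i)\ell_i(b)$.

### 3.3 Normality of the Jackknife without Averaging

We now consider the original rule $\hat d_n$ of a symmetric learner. The distribution and the learner may change with $n$, while $B$ and $K$ stay fixed. Let
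$$\mathcal E_m=m\{\hat V^{jk}(\hat d_m)-V(\hat d_m)\}$$
be the total jackknife error on the first $m$ patients, and put $\tau_n^2=E\mathcal E_n^2/n$.

**Assumption 3.1.** For every fixed $\epsilon\in(0,1/2]$, $E\theta\to0$.

**Assumption 3.2.** $E(\mathcal E_n-\mathcal E_m)^2=o(n)$ whenever $m\le n$ and $m/n\to1$. In addition, $\liminf\tau_n>0$.

Assumption 3.1 says that the agreement rate settles, although the rule need not. Assumption 3.2 is a mean-square condition in the spirit of Anscombe (1952). It says that dropping a vanishing fraction of patients has a negligible effect on the standardized error.

**Theorem 3.2.** *For a bounded score and a symmetric learner satisfying Assumptions 3.1 and 3.2,*
$$\frac{\sqrt n\{\hat V^{jk}(\hat d_n)-V(\hat d_n)\}}{\tau_n}\rightsquigarrow N(0,1).$$
*Moreover, $\lim_{\epsilon\to0}\limsup_nP(|\hat\sigma_\epsilon^2-\tau_n^2|>a)=0$ for every $a>0$.*

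**Proof.** The total jackknife error on the subsample $b$ is $\mathcal E(b)=\sum_ib_i\{\ell_i(b^{i\to0})-v(b)\}$. Since $\langle b_iv\rangle=(1-\epsilon)V_\epsilon+\epsilon\nu_i$,
$$\langle\mathcal E(b)\rangle=(1-\epsilon)n(\hat V_\epsilon-V_\epsilon)-\epsilon\sum_i\nu_i .$$
By (8) and Assumption 3.1, the last sum is $o(\sqrt n)$ in $L^2$. Define
$$w(\epsilon)^2=\limsup_n\ \max_{(1-2\epsilon)n\le m\le n}E(\mathcal E_n-\mathcal E_m)^2/n .$$
Assumption 3.2 implies that $w(\epsilon)\to0$ as $\epsilon\to0$.

For a fixed split retaining $m$ patients, symmetry gives $(\mathcal E_n,\mathcal E(b))$ the law of $(\mathcal E_n,\mathcal E_m)$. Splits with $m<(1-2\epsilon)n$ have exponentially small probability, and $|\mathcal E_m|\le2Bn$. Jensen's inequality therefore gives
$$\limsup_n\big\|\mathcal E_n/\sqrt n-(1-\epsilon)\sqrt n(\hat V_\epsilon-V_\epsilon)\big\|_{L^2}\le w(\epsilon).\tag{17}$$

In particular, $\limsup_n|\tau_n-(1-\epsilon)\sigma_{n,\epsilon}|\le w(\epsilon)$. Applying this at one small $\epsilon$ shows that $\tau_n$ is bounded. It also shows that $\liminf_n\sigma_{n,\epsilon}>0$ for all small $\epsilon$. For each such $\epsilon$, Theorem 3.1(b) gives $\hat\sigma_\epsilon^2-\sigma_{n,\epsilon}^2\to0$ in probability and
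$$\sqrt n(\hat V_\epsilon-V_\epsilon)/\sigma_{n,\epsilon}\rightsquigarrow N(0,1).$$
Letting $\epsilon\to0$ in (17) proves both claims. ∎

## 4 Examples

Let $\mathcal Q=P_{\mathbf X}(\hat d_b(\mathbf X)=\hat d_{b'}(\mathbf X))$ be the population agreement rate. Patients held out of both fits are independent of both rules, so $Q=P(b_1=b_1'=0)\,\mathcal Q+O_{L^2}(n^{-1/2})$. Hence
$$E\theta\le2E\operatorname{Var}(\mathcal Q\mid\text{data})+O(1/n).\tag{18}$$

First, we relate Assumption 3.1 to the stability condition (1). Put
$$\beta_m^2=E\big[P_{\mathbf X}(\hat d_m(\mathbf X)\ne\hat d_{m-1}(\mathbf X))^2\big].$$

**Proposition 4.1.** *A symmetric learner satisfies Assumption 3.1 if either of the following holds uniformly over $n/3\le m\le n$:*

*(i) $EP_{\mathbf X}(\hat d_m(\mathbf X)\ne d^*(\mathbf X))\to0$ for a nonrandom rule $d^*$;*

*(ii) $\beta_m=o(n^{-1/2})$.*

**Proof.** A split retains fewer than $n/3$ patients with exponentially small probability. Under (i), it follows that $\mathcal Q\to1$ in probability.

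Under (ii), apply the Efron–Stein inequality to the independent pairs $(b_i,b_i')$, comparing each with $(0,0)$. The change in $\mathcal Q$ is at most the sum of the probabilities of the two sets on which the rules change. Thus
$$E\operatorname{Var}(\mathcal Q\mid\text{data})\le4n\max_{n/3\le m\le n}\beta_m^2+o(1).$$
In both cases (18) applies. ∎

Second, we consider outcome weighted learning (Zhao et al., 2012) when the number of covariates is proportional to $n$. No model for the treatment effect is needed.

**Proposition 4.2.** *Let $\mathbf X\sim N(0,I_p)$ with $p/n$ tending to a positive finite limit. Let $A\in\{\pm1\}$ and $0\le Y\le1$, with $EY^2$ bounded away from zero. Fix $\lambda>0$ and let $\hat d_b(\mathbf x)=\operatorname{sign}(\mathbf x^\top\hat{\mathbf w}_b)$, where $\hat{\mathbf w}_b$ minimizes*
$$\mathcal L_b(\mathbf w)=\sum_ib_iY_i(1-A_i\mathbf X_i^\top\mathbf w)_++n\lambda|\mathbf w|^2 .$$
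*Then Assumption 3.1 holds.*

**Proof.** Let $g(\mathbf w,\mathbf w')$ be $\mathbf w^\top\mathbf w'$, $|\mathbf w|^2$ or $|\mathbf w'|^2$. For $0\le t\le\lambda$, put
$$m(t)=\min_{\mathbf w,\mathbf w'}\{\mathcal L_b(\mathbf w)+\mathcal L_{b'}(\mathbf w')+nt\,g(\mathbf w,\mathbf w')\}.$$
Comparison with zero shows that the minimizers $(\mathbf w_t,\mathbf w_t')$ have bounded norm. Strong convexity then gives
$$m(t)-m(0)=nt\,g(\hat{\mathbf w}_b,\hat{\mathbf w}_{b'})+O(nt^2).$$

Setting $b_i=b_i'=1$ raises $m(t)$ by an amount between 0 and $2+|\mathbf X_i^\top\mathbf w_t|+|\mathbf X_i^\top\mathbf w_t'|$. The squared operator norm of the design matrix is $O(n)$, both in expectation and with probability tending to one. Efron–Stein therefore gives $E\operatorname{Var}(m(t)\mid\text{data})=O(n)$. Taking $t=n^{-1/4}$ shows that each of the three choices of $g(\hat{\mathbf w}_b,\hat{\mathbf w}_{b'})$ has expected conditional variance $O(n^{-1/2})$.

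It remains to bound the norms from below. Put $\mathbf y=\sum_ib_iY_iA_i\mathbf X_i$. Since $1-z\le(1-z)_+\le1-z+z^2/4$, with probability tending to one we have, for all $\mathbf w$,
$$-\mathbf y^\top\mathbf w\le\mathcal L_b(\mathbf w)-\mathcal L_b(0)\le-\mathbf y^\top\mathbf w+Cn|\mathbf w|^2 .$$
Minimizing the upper bound and using the lower one gives $|\hat{\mathbf w}_b|\ge|\mathbf y|/(4Cn)$.

The summands of $\mathbf y$ are i.i.d. Their second moment matrix is at most $I_p$ and has trace of order $n$, and their norms have fourth moment $O(n^2)$. Hence $E|\mathbf y|^2$ is of order $n^2$, while $\operatorname{Var}|\mathbf y|^2=O(n^3)$. So $|\hat{\mathbf w}_b|$ exceeds a positive constant with probability tending to one.

The cosine of the angle between $\hat{\mathbf w}_b$ and $\hat{\mathbf w}_{b'}$ thus has vanishing expected conditional variance. So does $\mathcal Q=1-\angle(\hat{\mathbf w}_b,\hat{\mathbf w}_{b'})/\pi$, and (18) applies. ∎

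Last, we examine the original Z-test in a trial with no treatment effect. Let $A$ and $Y$ be fair signs and let $\mathbf X\sim N(0,I_p)$, all independent, with $p\ge4$. Consider the linear rule
$$\hat d_m(\mathbf x)=\operatorname{sign}\Big(\sum_{j\le m}A_jY_j\mathbf X_j^\top\mathbf x\Big).$$
Compare it with the ZOM that assigns $+1$. The score is $\gamma(Z,a)=AY(a-1)$, and $V\equiv0$.

**Proposition 4.3.** *In this model $\beta_m^2\le2/(m-1)$, and both assumptions of Jiang et al. (2020) hold. So does Assumption 3.2.*

*(a) If $p\to\infty$ at any rate, then Theorem 3.2 applies and $\tau_n^2\to2+2/\pi$. The Z-statistic of Jiang et al. (2020) converges to $N(0,1+1/\pi)$, so their two-sided 5% test has limiting level about 8.8%.*

*(b) If $p$ is fixed, then $\mathcal E_n/\sqrt n$ has no normal limit.*

Part (b) shows that Assumption 3.1 cannot be dropped from Theorem 3.2. It also shows that $o(n^{-1/2})$ cannot be weakened to $O(n^{-1/2})$ in Proposition 4.1.

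**Proof.** The vectors $\mathbf G_i=A_iY_i\mathbf X_i$ are i.i.d. standard Gaussian and independent of all the $(A_j,Y_j)$. Put $\mathbf S_m=\sum_{i\le m}\mathbf G_i$. Then
$$\beta_m^2\le E\frac{|\mathbf G_m|^2}{|\mathbf S_{m-1}|^2}=\frac{p}{(p-2)(m-1)}\le\frac2{m-1}.$$
This gives (1), and their moment condition holds because $Y$ is bounded and the propensity is $1/2$. Also
$$\mathcal E_m=\sum_{i\le m}(u_i^m-A_iY_i),\qquad u_i^m=\operatorname{sign}\big(\mathbf G_i^\top(\mathbf S_m-\mathbf G_i)\big).$$

Let $m\le m'\le n$ with $m/n\to1$. Terms of $\mathcal E_{m'}$ with $i>m$ are uncorrelated with $\mathcal E_m$. The diagonal terms satisfy
$$E[u_1^mu_1^{m'}]=\frac2\pi\arcsin\sqrt{\frac{m-1}{m'-1}}\to1 .$$

For the off-diagonal terms, condition on $\mathbf G_1$ and $\mathbf G_2$, and let $\rho$ be the cosine of their angle. Then $u_1^m=\operatorname{sign}(N_1+a_1)$ and $u_2^{m'}=\operatorname{sign}(N_2+a_2)$, where
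$$a_1=\frac{\rho|\mathbf G_2|}{\sqrt{m-2}},\qquad a_2=\frac{\rho|\mathbf G_1|}{\sqrt{m'-2}},$$
and $N_1,N_2$ are jointly standard normal with correlation $\rho\sqrt{(m-2)/(m'-2)}$. Averaging over the four sign changes of $(\mathbf G_1,\mathbf G_2)$ gives
$$E[u_1^mu_2^{m'}]=P(|N_1|<|a_1|,\ |N_2|<|a_2|).$$

Both $a_1$ and $a_2$ tend to zero in probability. Thus $n$ times the conditional probability of this rectangle equals
$$R=\frac2\pi\,\frac{\rho^2|\mathbf G_1||\mathbf G_2|}{\sqrt{1-\rho^2}}$$
times a bounded factor that tends to 1 in probability. Since $\rho^2$ is Beta$(1/2,(p-1)/2)$ and independent of the norms, $ER^2\le3p/(p-3)\le12$. Therefore
$$E[\mathcal E_m\mathcal E_{m'}]=n\{2+ER+o(1)\},$$
which proves Assumption 3.2.

(a) As $p\to\infty$, $R\rightsquigarrow(2/\pi)N^2$, so $\tau_n^2\to2+2/\pi$. The cosine between $\sum_ib_i\mathbf G_i$ and $\sum_ib_i'\mathbf G_i$ tends in probability to $1-\epsilon/2$. Hence (18) gives Assumption 3.1.

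In the statistic of Jiang et al., the two normalizing denominators tend to 1 and the two numerators are $O_P(n^{-1/2})$. The statistic therefore equals
$$\frac{\mathcal E_n/\sqrt n}{\{n^{-1}\sum_i(u_i^n-A_iY_i)^2\}^{1/2}}+o_P(1).$$
The expression in braces tends to 2, which gives the limit $N(0,1+1/\pi)$.

(b) Put $\chi=|\mathbf S_n|/\sqrt n$, which has the chi distribution with $p$ degrees of freedom. Condition on $\mathbf S_n$ and rotate it onto the first axis. Then $\mathbf G_1=\mathbf S_n/n+\sqrt{1-1/n}\,\mathbf g$ with $\mathbf g$ standard Gaussian, and
$$u_1^n=\operatorname{sign}\Big(\frac{n-2}{\sqrt{n-1}}\,\chi g_1+\chi^2-|\mathbf g|^2\Big).$$
Integrate over $g_1$ first. For each $\chi>0$, dominated convergence gives
$$E[\mathcal E_n/\sqrt n\mid\mathbf S_n]=\sqrt n\,E[u_1^n\mid\mathbf S_n]\to\sqrt{2/\pi}\,\Big(\chi-\frac{p-1}{\chi}\Big).$$
By Jensen's inequality and Fatou's lemma, there is $c>0$ such that
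$$\liminf_nE(-\mathcal E_n/\sqrt n-a)_+\ge c\,a^{1-p}$$
for all large $a$. The sequence $\mathcal E_n/\sqrt n$ is bounded in $L^2$. A normal limit would therefore make the left side decay faster than every power of $a$, a contradiction. ∎

## 5 Summary

For i.i.d. patients and bounded scores, we have given an observable condition under which the jackknife value of any subsample-averaged rule admits normal inference (Section 3.2). The condition is that refitted rules agree at a nearly constant rate and that the estimated variance is bounded away from zero. The variance includes a leave-two-out term (Section 3.1). The result extends to the unaveraged jackknife of a symmetric learner under Assumptions 3.1 and 3.2 (Section 3.3). The assumptions that give consistency do not give a valid Z-test (Section 4).

Three limitations remain. The error bound in Theorem 3.1(a) decays only logarithmically, and the constants grow as $\epsilon\to0$, so the theorem does not supply a numerical threshold for a small trial. Assumption 3.2 is not checked by the data, and we have verified it for only one family of nonconvergent rules. In particular, we have not proved normality of the unaveraged jackknife for the kernel ridge rule simulated by Jiang et al. (2020).

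## References

Anscombe, F. J. (1952). Large-sample theory of sequential estimation. *Proceedings of the Cambridge Philosophical Society*, 48.

Austern, M. and Zhou, W. (2020). Asymptotics of cross-validation. arXiv:2001.11111.

Bayle, P., Bayle, A., Janson, L., and Mackey, L. (2020). Cross-validation confidence intervals for test error. arXiv:2007.12671.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics*, 49.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probability Theory and Related Fields*, 143.

Chen, L. H. Y., Goldstein, L., and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method*. Springer.

Chen, L. H. Y. and Röllin, A. (2010). Stein couplings for normal approximation. arXiv:1003.6039.

Devroye, L. and Wagner, T. J. (1979). Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Transactions on Information Theory*, 25.

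Fava, B. (2026). Cross-fitting under nonregularity: Normality and inference via locality. arXiv:2610.02944.

Jiang, X., Nelson, A. E., Cleveland, R. J., et al. (2020). Technical background for "A precision medicine approach to develop optimal exercise and weight loss treatments for overweight and obese adults with knee osteoarthritis". arXiv:2001.09930.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics*, 44.

O'Connell, N. S. and Speiser, J. L. (2026). A theory of cross-validation variance. arXiv:2611.14463.

Qian, M. and Murphy, S. A. (2011). Performance guarantees for individualized treatment rules. *Annals of Statistics*, 39.

Rogers, W. H. and Wagner, T. J. (1978). A finite sample distribution-free performance bound for local discrimination rules. *Annals of Statistics*, 6.

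Shi, C., Lu, W., and Song, R. (2020). Breaking the curse of nonregularity with subagging: Inference of the mean outcome under optimal treatment regimes. *Journal of Machine Learning Research*, 21.

Soloff, J. A., Barber, R. F., and Willett, R. (2024). Bagging provides assumption-free stability. *Journal of Machine Learning Research*, 25.

Talagrand, M. (1996). How much are increasing sets positively correlated? *Combinatorica*, 16.

Zhao, Y., Zeng, D., Rush, A. J., and Kosorok, M. R. (2012). Estimating individualized treatment rules using outcome weighted learning. *Journal of the American Statistical Association*, 107.
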